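# Near-linear cut formulations for connected planar graph partitioning and political districting

Claude

*Autonomous unpublished manuscript*

**Abstract** With political districting in mind, we study partitions of an $n$-vertex planar graph into $k$ connected districts. Zhang, Validi, Buchanan, and Hicks gave a perfect formulation of size $O(n)$ for selecting $k$ out-trees that span the districts. We extend it to variables that describe the districts themselves. First, with $O(n)$ variables, constraints, and nonzeros, we add cut-edge variables. The projection onto the out-tree variables stays integral, and population balance reduces to variable bounds. Second, with $O(n\log^3 n)$ variables and constraints, we make the relaxation also satisfy four exponential families of cut, cycle, and tree inequalities. Flow formulations of this strength have quadratic size. The same bound holds for the directed cut inequalities when the out-trees need not cover every vertex. For these near-linear formulations we do not bound the number of nonzeros. Finally, we show that both can require $\Omega(n\log n)$ inequalities.

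## 1 Introduction

A districting plan divides the vertices of a graph $G=(V,E)$ into $k$ connected districts with nearly equal populations. The graph comes from a map and can be very large. A useful integer programming model should therefore be small, and it should have a strong linear relaxation.

For planar graphs, Zhang, Validi, Buchanan, and Hicks [22] achieve both goals as far as contiguity is concerned. They represent each district by an out-tree and describe the convex hull of the root and arc variables with a system of size $O(n)$. However, no variable in their system says whether two adjacent vertices share a district, or to which district a vertex belongs. They impose population balance through big-$M$ flows and report that it becomes the bottleneck.

The usual variables for describing districts are *cut-edge* variables [17] and *assignment* variables [8]. Strong relaxations in these variables use exponentially many inequalities. Writing them compactly with flows takes a separate flow for each edge or vertex, so the size becomes quadratic.

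We show that planarity removes almost all of this overhead. For planar graphs, we prove the following.

- Cut-edge variables can be added to the perfect formulation of [22] at linear size, so that they are the only variables that need to be binary (Theorem 1).
- At size $O(n\log^3 n)$, independent of $k$, the relaxation can also satisfy all of the inequalities (2) below. This is our main result (Theorem 2).
- At the same size, the out-trees may leave vertices uncovered while all directed cut inequalities hold (Theorem 3).
- In the last two statements, linear size is impossible in general (Theorem 4).

Theorem 1 is a short strengthening of the theorem of [22] that keeps all of its guarantees. Theorems 2 and 3 need different methods. They bound the numbers of variables and constraints, but not the number of nonzeros. None of our systems is claimed to give the convex hull in the cut-edge or assignment variables.

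The idea behind the main result is to view the slack of an inequality as a count of the components in the intersection of two subgraphs. One subgraph comes from the inequality, and the other comes from the plan. As the plane is glued together from discs, this count changes through events that compare three pairs of positions on a boundary. A boundary with $w$ positions appears to need $w^3$ variables for these events. We show that $O(w^2\log^2 w)$ suffice.

## 2 Background and Literature Review

Let $G=(V,E)$ be a connected simple planar graph with $n\ge 2$ vertices and $m$ edges, and let $1\le k\le n$. Bidirecting the edges gives the digraph $D=(V,A)$. For $S\subseteq V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with one end in $S$. Let $\delta^-(S)$ and $\delta^+(S)$ be the sets of arcs entering and leaving $S$. We write $x(B)=\sum_{a\in B}x_a$, use $[\,\cdot\,]$ for indicators, and let $\kappa$ count connected components. A subgraph need not be spanning.

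An *out-tree* is a tree directed away from its root. A *plan* is a set of $k$ vertex-disjoint out-trees of $D$ that cover $V$. Their vertex sets are its *districts*. The vector $(s,x,c)$ of a plan indicates its roots, its arcs, and its *cut edges*, which are the edges between different districts.

By Edmonds [5], see also [14, Corollary 52.6b], the convex hull of the vectors $(s,x)$ is described in any digraph by

$$
\begin{aligned}
x(\delta^-(i))+s_i&=1 &&\forall i\in V &&\text{(1a)}\\
s(V)&=k && &&\text{(1b)}\\
s,\ x&\ge 0 && &&\text{(1c)}\\
x(\delta^-(S))+s(S)&\ge 1 &&\forall S\subseteq V,\ S\neq\varnothing. &&\text{(1d)}
\end{aligned}
$$

Williams [19], as corrected in [16], describes the spanning tree polytope $P_{\rm tree}$ of a planar graph with $O(n)$ variables, constraints, and nonzeros. Theorem 1 of [22] states that (1d) can be replaced by the conditions $y\in P_{\rm tree}$ and $x_{ij}+x_{ji}\le y_e$ for all $e=\{i,j\}\in E$.

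Other extensions of Williams' result enlarge the class of graphs [2,7]. We keep planarity and enlarge the set of variables. In that setting, multicommodity flows in the style of Wong [20] capture directed cut inequalities at size $O(n^2)$. The cycle inequalities for partitions [4] can be captured at size $O(n^{3/2})$ by the triangle inequalities of a nested-dissection chordal completion [10]. We know of no smaller formulations of this strength for planar graphs.

We use two standard tools. The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. A *rectangle* is the product of a set of rows and a set of columns.

**Factorization theorem** ([21], in the form for pairs of polyhedra [3]). *Let $Z\subset\mathbb R^d$ be finite, and let $M$ be the matrix of slacks of some valid inequalities at the points of $Z$. If $\operatorname{rk}_+M\le r$, then some linear system with $O(d+r)$ variables and constraints has a projection that contains $Z$ and satisfies those inequalities. Conversely, if such a system has $r$ inequalities, then $\operatorname{rk}_+M\le r+1$.*

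**Separator theorem** [1,12]. *Let a loopless graph with $N$ vertices and nonnegative vertex weights be drawn in the sphere. Some simple closed curve meets the drawing only in $O(\sqrt N)$ vertices and has at most $2/3$ of the weight strictly on each side.*

The interpretation of spanning tree slacks as component counts is taken from the protocols in [2,6].

## 3 Extended Formulations for Connected Partitioning

Call a linear system in $(s,x,c)$ and possibly other variables *faithful* if:

1. the vector of every plan extends to a solution;
2. the projection onto $(s,x)$ is the integral polytope (1);
3. in every solution with $c$ binary, $(s,x,c)$ is a convex combination of vectors of plans.

The guarantee in [22] is property 2. Our target is the exponentially large system formed by (1a)–(1c), the bounds $0\le c\le 1$, and

$$
\begin{aligned}
x(\delta^-(S))+s(S)&\ge 1+c_e &&\forall S\subseteq V,\ e\in E(S) &&\text{(2a)}\\
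x(\delta^-(S))+x(\delta^+(S))&\ge 1-c_e &&\forall S\subseteq V,\ e\in\delta(S) &&\text{(2b)}\\
c(E(C)\setminus\{e\})&\ge c_e &&\forall\text{ cycles } C,\ e\in E(C) &&\text{(2c)}\\
1+c(E(T))&\ge s(V(T)) &&\forall\text{ trees } T\subseteq G. &&\text{(2d)}
\end{aligned}
$$

We refer to this whole system as (2).

**Proposition 1** *System (2) is faithful.*

*Proof* For a plan, the left side of (2a) counts the components of its forest within $S$. There are at least two if $S$ spans a cut edge. If $e$ is not cut, the forest joins its ends, which gives (2b). No cycle has exactly one cut edge, which gives (2c). Deleting the cut edges splits $T$ into $1+c(E(T))$ pieces, each with at most one root. This gives (2d) and proves property 1.

Inequality (1d) follows from (2a) if $E(S)\ne\varnothing$, and from (1a) otherwise. This proves property 2.

Now let $c$ be binary, and call the components of $(V,\{e:c_e=0\})$ *parts*. By (2c), every edge with $c_e=1$ joins different parts. For $S=e=\{i,j\}$, inequality (2a) reads $x_{ij}+x_{ji}+c_e\le1$, so $x$ vanishes between parts. Each part $P$ then has $s(P)\ge1$ by (1d) and $s(P)\le 1$ by (2d). Hence there are $k$ parts. The point $(s,x)$ is a convex combination of plans that use no arc between parts, and the districts of each such plan must be the parts. □

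### 3.1 A faithful formulation of linear size

Consider (1a)–(1c) together with

$$
\begin{aligned}
&y\in P_{\rm tree},\quad c\ge0 && &&\text{(3a)}\\
&x_{ij}+x_{ji}+c_e/m\le y_e,\quad x_{ij}+x_{ji}+c_e\le 1 &&\forall e=\{i,j\}\in E &&\text{(3b)}\\
&\min\{c^{\top}y' : y'\in P_{\rm tree}\}\ge k-1. && &&\text{(3c)}
\end{aligned}
$$

Following Martin [11], we write (3c) by asking for a dual solution of value at least $k-1$. Using Williams' formulation for the primal problem keeps the size linear.

**Theorem 1** *For planar $G$, system (3) is faithful and has $O(n)$ variables, constraints, and nonzeros.*

*Proof* Given a plan, choose for each cut edge a spanning tree that contains this edge and the plan's forest. Let $y$ be the average of these trees, or the forest itself if $k=1$. Then (3a) and (3b) hold. So does (3c), since every spanning tree has at least $k-1$ cut edges. This proves property 1, and property 2 follows from [22, Theorem 1].

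Let $c$ be binary, and define parts as before. The minimum in (3c) is one less than the number of parts, so there are at least $k$ parts. The point $(s,x)$ is a convex combination of plans that use only edges with $c_e=0$. So there are exactly $k$ parts, and they are the districts of each of these plans.

It remains to show that every edge with $c_e=1$ joins different parts. By (3b), $y$ puts weight at least $n-k$ on the edges with $c_e=0$. No spanning tree has more than $n-k$ such edges. So each tree in a convex decomposition of $y$ contains a spanning tree of every part, made of such edges. An edge with $c_e=1$ has $y_e>0$. It therefore lies in one of these trees and joins different parts. □

The rest of this section reaches the full strength of (2).

### 3.2 Factoring two comparability matrices

Points $a,b\in\mathbb R^3$ are *comparable* if $a<b$ in every coordinate or $a>b$ in every coordinate. Let $M_w$ have rows $a\in\{0,\dots,w-1\}^3$ and columns $b\in\{\frac12,\dots,w-\frac12\}^3$. Its entry is 1 if $a$ and $b$ are comparable, and 0 otherwise.

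**Lemma 1** *For $w\geq2$, we have $\operatorname{rk}_+M_w=O(w^2\log w)$.*

*Proof* We build $M_w$ from matrices that are periodic in the direction $\mathbf 1=(1,1,1)$, doubling the period at each step.

Put $d=b-a$ and $\operatorname{spr}(d)=\max_i d_i-\min_i d_i$. Then $M_w=1-N(d)$, where

$$N(d)=[\min\nolimits_i d_i<0<\max\nolimits_i d_i]=[d_1<0<d_2]+[d_2<0<d_3]+[d_3<0<d_1].$$

Let $N_P(d)=\sum_{j\in\mathbb Z}N(d-jP\mathbf 1)$. This is the number of multiples of $P$ between $\min_i d_i$ and $\max_i d_i$. For $q$ a power of two, define

$$d^q=\lfloor b/q\rfloor-\lfloor a/q\rfloor,\qquad \chi_q=[\operatorname{spr}(d^q)\le4],\qquad \Psi_q=\chi_q(1-N_{8q}).$$

Note that $|d_i-qd^q_i|<q$. If $\chi_q=1$, then $\operatorname{spr}(d)<6q$. This gives $N_{8q}\le1$ and $\operatorname{spr}(d^{2q})<5$. Thus $\Psi_q\ge0$ and $\chi_q\le\chi_{2q}$. For the first power of two $q\ge w$, we have $\Psi_q=M_w$. Moreover,

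$$\Psi_{2q}-\Psi_q=(\chi_{2q}-\chi_q)(1-N_{16q})+\chi_q(N_{8q}-N_{16q}),\tag{4}$$

and both terms are nonnegative. It suffices to show that $\Psi_1$ and each difference (4) have nonnegative rank $O(w^2)$.

These functions are unchanged if $16q\mathbf 1$ is added to $a$ or to $b$. So translate each row and column index until its third coordinate lies in $[0,16q)$. Group the entries into blocks according to $\lfloor a/q\rfloor$ and $\lfloor b/q\rfloor$. The first of these vectors has $O(w^2/q^2)$ values. A nonzero block has $\chi_{2q}=1$, so $\operatorname{spr}(d)<12q$ and $\operatorname{spr}(d^q)\le13$. Since also $|d^q_3|<16$, there are $O(w^2/q^2)$ nonzero blocks. For $q=1$ the blocks are single entries, which settles $\Psi_1$.

On a block, $\chi_q$ and $\chi_{2q}$ are constant. If the first term of (4) is nonzero, then $5\le\operatorname{spr}(d^q)\le13$, so some $d^q_i$ is not divisible by 16. On this block, $d_i$ stays between two consecutive multiples of $16q$. The term is therefore independent of $a_i$ and has at most $q^2$ distinct rows.

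The second term equals $\chi_q\sum_{j\text{ odd}}N(d-8qj\mathbf 1)$. On a block, it is a sum of three nonnegative functions, each independent of one coordinate of $a$. So every block has nonnegative rank at most $4q^2$. □

**Lemma 2** *Let $w\ge2$. Index rows $a$ and columns $b$ by two subsets of $\{1,\dots,w\}^3$ such that $a_i\ne b_i$ always holds. The matrix*

$$\Phi(a,b)=[a,b\text{ comparable}]\cdot[\max(a_1,b_1)<\min(a_2,a_3,b_2,b_3)]$$

*has nonnegative rank $O(w^2\log^2w)$.*

*Proof* First consider comparability on an $\ell\times\ell\times w$ box with $2\le\ell\le w+2$. Divide the long side into $\lceil w/\ell\rceil$ segments of length at most $\ell$. Pairs in the same segment are handled by Lemma 1, since adding $\frac12\mathbf 1$ to $b$ changes no comparison. For pairs in different segments, a row is determined by its segment and its two short coordinates. The nonnegative rank is thus $O(\ell w\log w)$.

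Now suppose that $u=\max(a_1,b_1)$ is less than $v=\min(a_2,a_3,b_2,b_3)$. A unique dyadic interval $I$ has $u$ in its left half and $v$ in its right half. Classify each of the six coordinates as left of $I$, in its left half, in its right half, or right of $I$. This partitions the pairs belonging to $I$ into $O(1)$ rectangles.

On each rectangle, one of $a_1,b_1$ lies in $I$, and so does one of $a_j,b_j$ for a fixed $j\in\{2,3\}$. In coordinates 1 and $j$, replace values left of $I$ by $\min I-1$ and values right of $I$ by $\max I+1$. No comparison changes. So the rectangle costs $O(|I|w\log w)$. The lengths of the dyadic intervals sum to $O(w\log w)$, which gives the bound. □

### 3.3 Cutting the sphere into discs

Fix a graph drawn in the sphere. The boundaries of all discs below avoid its vertices and cross its edges transversally.

A *disc tree* is a tree whose inner nodes have degree three and whose leaves are closed discs that tile the sphere. We require that the leaves on either side of each tree edge form a disc. We also require that the three discs at each inner node pairwise meet in an arc. The *width* of the node is the number of crossings of the graph with these three arcs.

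The next proof cycles through several weight functions, as is customary when constructing divisions with few holes [9].

**Lemma 3** *A loopless graph with $N\ge2$ vertices and maximum degree at most three, drawn in the sphere, has a disc tree whose squared widths sum to $O(N\log N)$. Each leaf that contains a vertex has $O(1)$ vertices and $O(1)$ boundary crossings.*

*Proof* A *piece* is the sphere minus the interiors of $j$ disjoint closed discs, called *holes*. Let it have $v$ vertices and $b$ boundary crossings. We recursively build a disc tree that has the holes among its leaves. We begin by splitting the whole sphere.

*Splitting a piece.* Subdivide the edge next to each boundary crossing, and shrink each hole to a vertex. Depending on the recursion depth modulo three, give unit weight to the original vertices, the subdividing vertices, or the holes. Apply the separator theorem, and push the curve off all vertices other than holes. It now crosses $O(\rho)$ edges, where $\rho=\sqrt{v+b+j}$, and passes through each hole at most once.

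If the curve meets no hole, let $\Delta_1,\Delta_2$ be its two sides. Otherwise, thicken all but one of its segments between consecutive holes into thin strips without vertices. Gluing these holes and strips one at a time, always along an arc, gives a disc. The remaining segment divides the complement of this disc into discs $\Delta_1,\Delta_2$. This creates $O(j)$ nodes of width $O(b+\rho)$.

Child $i$ has as holes the old holes inside $\Delta_i$ and the complement of $\Delta_i$. Its disc tree, without the leaf for the latter hole, decomposes $\Delta_i$.

*Stopping.* In one step, $j$ grows by at most one. When holes carry the weight, it becomes at most $2j/3+1$. Hence $j=O(1)$ throughout. Over three steps, $v+b$ becomes at most $\frac23(v+b)+O(\sqrt{v+b+1})$. So $v+b=O(1)$ at some depth $O(\log N)$.

Stop at that depth, or earlier if $v=0$. Then join the holes into one disc by strips that follow paths in the dual graph. These strips cross $O(v+b)$ edges, since $j=O(1)$. The rest of the piece is a leaf. This creates $O(1)$ nodes of width $O(b+1)$.

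*Counting.* Suppose that a piece passes $b'$ and $b-b'$ of its crossings to its children. Then $b'^2+(b-b')^2\le\theta b^2+O(b\rho+\rho^2)$, where $\theta=5/9$ if the subdividing vertices carry the weight and $\theta=1$ otherwise. Each child also gains $O(\rho)$ crossings. So the children satisfy

$$b_1^2+b_2^2\le\theta b^2+O(b\rho+\rho^2)\le(\theta+0.01)\,b^2+O(v+1).$$

Let $B_t$ be the sum of $b^2$ over the pieces at depth $t$. These pieces have at most $N$ vertices in total, and only pieces with a vertex are split. Hence $B_{t+1}\le(\theta+0.01)B_t+O(N)$ and $B_{t+3}\le0.6B_t+O(N)$. It follows that $B_t=O(N)$. The nodes created at each depth thus have squared widths summing to $O(N)$. □

### 3.4 Counting components

Let $H$ be a subgraph and $F$ a forest in the drawn graph. Thicken $H$ into a *red* region made of discs and bands. Thicken $F$ in the same way into a *blue* region, using narrower discs and bands. The intersection of the two regions retracts onto $H\cap F$.

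Let $\Delta$ be a disc. Each crossing of an edge with $\partial\Delta$ gives four *sites*, at which the sides of the two bands would meet $\partial\Delta$. Their order is red, blue, blue, red. The sites do not depend on $H$ or $F$.

Inside $\Delta$, the boundary of the red region consists of closed curves, which we ignore, and of *chords* that join red sites. Redraw these as straight chords of a round disc. The components of $H\cap\Delta$ that reach $\partial\Delta$ then become convex *red cells*. Define blue chords and cells likewise.

Let $h(\Delta)$ count the pairs of a red cell and a blue cell that intersect. Intersecting cells share a point of $\partial\Delta$ or have crossing chords. In both cases, the corresponding components intersect. Therefore

$$X(\Delta):=\kappa(H\cap F\cap\Delta)-h(\Delta)\ge0 .$$

We regard $X(\Delta)$ as a matrix with rows $H$ and columns $F$.

**Lemma 4** *Let the disc $\Delta$ be the union of discs $\Delta_1,\Delta_2$ that meet in an arc, and let $\partial\Delta_1$ and $\partial\Delta_2$ have $w$ sites in total. Then $X(\Delta)-X(\Delta_1)-X(\Delta_2)$ is nonnegative and has nonnegative rank $O(w^2\log^2(w+1))$.*

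*Proof* Let $J$ be the common arc, and let $\ell$ count its crossings with $H\cap F$. As $H\cap F$ is a forest, the matrix in question equals

$$h(\Delta_1)+h(\Delta_2)-h(\Delta)-\ell.\tag{5}$$

*A formula for $h$.* Read the boundary of a disc from a base point, so that chords become intervals. Call a chord *positive* if its region lies just inside it, and *negative* otherwise. If the base point is in the red or blue region, count the whole line as an extra positive chord of that color.

Each cell lies under one positive chord and above some negative chords. A red and a blue cell are disjoint exactly when their positive chords are disjoint, or when the positive chord of one lies inside a negative chord of the other. These cases exclude each other. With $\alpha$ ranging over red chords and $\beta$ over blue chords, and with superscripts for signs, we obtain

$$h=\#\{\alpha^+\cap\beta^+\ne\varnothing\}-\#\{\alpha^+\subset\beta^-\}-\#\{\beta^+\subset\alpha^-\}.\tag{6}$$

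*Gluing site by site.* First join $\Delta_1$ and $\Delta_2$ near one end of $J$. This gives a disc with $h=h(\Delta_1)+h(\Delta_2)$. Then glue along $J$, using the moving point as the base point. Number the sites $1,\dots,w$ around the initial disc. Step $\tau$ identifies and removes the two outermost sites, $\tau$ and $\bar\tau:=w+1-\tau$.

Consider a step at a red site, and let $\lambda$ indicate whether the moving point is in the blue region. If no chord ends at the site, nothing changes. Otherwise, the point enters or leaves the red region.

Suppose first that two chords $(\tau,a)$ and $(a',\bar\tau)$ merge. They give a new chord $\alpha=(a,a')$, which is *born* at step $\tau$.

- *Entering.* Two positive chords are replaced by the whole line and the negative chord $\alpha$. For a finite positive blue chord $\beta$, the contribution to (6) changes from the number of old chords that it meets to $1-[\beta\subset\alpha]$. This is a decrease by $[\alpha\subset\beta]$. The blue whole line, if present, loses one. Negative blue chords are unaffected.
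- *Leaving.* The whole line and two negative chords are replaced by the positive chord $\alpha$. A positive blue chord $\beta$ contributes $[\alpha\cap\beta\ne\varnothing]$ both before and after. For a negative one, there is a decrease by $[\alpha\subset\beta]$.

Thus $h$ decreases by the number of finite blue chords that contain $\alpha$ and have the opposite sign. It decreases by a further $\lambda$ when the point enters.

Suppose next that a single chord $(\tau,\bar\tau)$ closes up. By (6), $h$ is unchanged if the point enters, and decreases by $\lambda$ if it leaves.

The same statements hold with the colors exchanged.

*Collecting terms.* Red sites lie outside the blue region, so they have $\lambda=0$. No chord closes up when the point enters the blue region, since the edge being crossed would then complete a cycle of $F$. Hence the terms $\lambda$ at blue entering steps sum to exactly $\ell$. So (5) is the sum of two counts.

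The first counts the blue sites in the red region at which a blue chord closes up. It has nonnegative rank at most $w$.

The second counts pairs of a red and a blue chord of opposite signs, one of which is born inside the other while the other still exists. Record a chord $(a,a')$ born at step $\tau$ as $(\tau,a,w+1-a')$, with $\tau=0$ for the initial chords. The first entry is smaller than the other two, and the chord exists until the step given by their minimum. The red records depend only on $H$, and the blue records only on $F$.

There are $O(w^2)$ possible initial chords, so the pairs involving one have nonnegative rank $O(w^2)$. Any other pair of opposite signs is counted exactly when $\Phi=1$ on its two records. Sum the factorization from Lemma 2 over the records of $H$ and of $F$, once for each choice of signs. □

For an edge $e$, let $\kappa_e(H,F)=\kappa((H\cap F)-e)$. Let $\mu_e(H,F)$ count the pairs of a component of $H-e$ and a component of $F-e$ that share an end of $e$.

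**Proposition 2** *For every planar multigraph with $m\geq 1$ edges and no isolated vertices, there are $O(m\log^3(m+1))$ triples $(\gamma_t,f_t,g_t)$ of nonnegative functions such that*

$$\kappa_e(H,F)-\mu_e(H,F)=\sum\nolimits_t\gamma_t(e)\,f_t(H)\,g_t(F)$$

*for all edges $e$, subgraphs $H$, and forests $F$.*

*Proof* Replace each vertex by a tree of maximum degree at most three, attaching its edge ends to distinct leaves. A subgraph that contained the vertex now contains the whole tree. This preserves $\kappa_e$ and $\mu_e$ and gives $O(m)$ vertices. Apply Lemma 3 with the original edges contracted, and then restore them as very short edges. Each original edge now lies inside one leaf.

Let $\Lambda$ be the leaf containing $e$, and let $\Delta$ be the complementary disc. Root the disc tree at $\Lambda$. Then $X(\Delta)$ is the sum of $X$ over the other leaves, plus one difference from Lemma 4 for each inner node.

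A leaf without vertices contains only disjoint edge segments, so it has $X=0$. In any other leaf, $H$ has $O(1)$ possible traces, so $X$ has nonnegative rank $O(1)$. Each inner node can be used in three directions, and the factor $\gamma_t(e)$ selects the one toward $\Lambda$. By Lemmas 3 and 4, $X(\Delta)$ has a decomposition of the required form and length.

It remains to handle $\kappa_e-X(\Delta)-\mu_e$. Form an auxiliary graph $Q$. Its nodes are the components of $(H\cap F\cap\Lambda)-e$ and the intersecting pairs of cells of $\Delta$. Its edges are the crossings of $H\cap F$ with $\partial\Lambda$, each joining the nodes on its two sides. A cycle of $Q$ would give a cycle of $F$, so $Q$ is a forest. Counting nodes and edges gives $\kappa_e-X(\Delta)=\kappa(Q)$.

If the ends of $e$ lie in one component of $Q$, they are connected in both $H-e$ and $F-e$. Hence $\kappa(Q)\ge\mu_e$. For fixed $e$, the difference depends on $H$ only through its trace in $\Lambda$ and its cells in $\Delta$. These have $O(1)$ possible values, so $O(m)$ further terms suffice. □

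Define the *state* of a subgraph at $e$ to record which ends of $e$ it contains, whether it contains $e$, and whether it connects the ends without $e$. Any nonnegative function of $e$ and the states of $H$ and $F$ is a sum of $O(m)$ products as in Proposition 2.

For example, assign to each vertex $i$ an incident edge $e$. Then

$$\kappa(H\cap F)-[i\in H\cap F]=(\kappa_e-\mu_e)+\big(\mu_e-[e\in H\cap F]-[i\in H\cap F]\big).\tag{7}$$

The last parenthesis is nonnegative, since $\mu_e=2$ when $e\in H\cap F$. So (7) is a sum of $O(m\log^3(m+1))$ products of nonnegative functions of $i$, of $H$, and of $F$.

### 3.5 Formulations of near-linear size

**Theorem 2** *For planar $G$ and every $k$, there is a faithful system with $O(n\log^3n)$ variables and constraints, all of whose solutions satisfy (2a)–(2d). The implied constant is absolute.*

*Proof* We show that the slack matrix of each family has nonnegative rank $O(n\log^3 n)$. The factorization theorem then gives a system whose projection contains all plans and satisfies (2). Such a system is faithful by Proposition 1. Let $F_0$ denote the undirected spanning forest of a plan.

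For (2a), take $H=G[S]$ and $F=F_0$. The slack is

$$(\kappa_e-\mu_e)+(\mu_e-[e\in F_0]-1-c_e).$$

We have $\mu_e\ge1$, and $\mu_e=2$ in each of the exclusive cases $e\in F_0$ and $c_e=1$. So the second term is a nonnegative function of the states.

For (2b), choose a minimal cut $B\subseteq\delta(S)$ that contains $e$. Apply Proposition 2 in the planar dual, where $B$ is a cycle. Let $F$ be the dual path $B-e$, and let $H$ be the dual graph without the edges of $F_0$. Then $\kappa_e=1+|F_0\cap(B\setminus\{e\})|$. By planar duality, $H-e$ separates the ends of this path exactly when $F_0-e$ connects the ends of $e$. Thus $\mu_e=2-c_e-[e\in F_0]$, and the slack is

$$(\kappa_e-\mu_e)+|F_0\cap(\delta(S)\setminus B)|.$$

The last term has nonnegative rank at most $m$.

For (2c), let $H=(V,\{f:c_f=0\})$ and $F=C-e$. Then $\kappa_e=1+c(E(C)\setminus\{e\})$. The slack is $(\kappa_e-\mu_e)+(\mu_e-1-c_e)$, and the second term is again a nonnegative function of the states.

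For (2d), let $V_1,\dots,V_k$ be the districts and $r_1,\dots,r_k$ their roots. The slack is

$$\sum_{j=1}^k\big(\kappa(G[V_j]\cap T)-[r_j\in T]\big)=\sum_t\Big(\sum_{j=1}^k\gamma_t(r_j)f_t(G[V_j])\Big)g_t(T),$$

where we use the decomposition of (7). The number of terms does not depend on $k$. □

To model a single district, or a group of districts, we let the out-trees leave vertices uncovered. Let $z_i$ indicate that vertex $i$ is covered. The directed cut formulation is

$$
\begin{aligned}
&x(\delta^-(i))+s_i=z_i\le1\quad\forall i\in V,\qquad s,\ x\ge0 &&\text{(8a)}\\
&x(\delta^-(S))+s(S)\ge z_i\quad\forall S\subseteq V,\ i\in S. &&\text{(8b)}
\end{aligned}
$$

**Theorem 3** *For planar $G$, there is a system with $O(n\log^3n)$ variables and constraints whose projection satisfies (8) and contains the vector $(s,x,z)$ of every set of disjoint out-trees. Fixing $z$ to a binary vector and imposing $s(V)=k$ gives the convex hull of the sets of $k$ disjoint out-trees that cover exactly the support of $z$.*

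*Proof* Let $F$ be the forest on the covered vertices. The slack of (8b) is (7) with $H=G[S]$, so the factorization theorem gives the system.

For an edge $S=\{i,j\}$, (8b) gives $x_{ij}+x_{ji}\le\min(z_i,z_j)$. So for binary $z$, system (8) with $s(V)=k$ implies system (1) on the subgraph induced by the support of $z$. □

Setting $z=\mathbf 1$ recovers the polytope of [22].

## 4 Application in Political Districting

Let vertex $i$ have population $p_i\ge0$, and require each district's population to lie in $[L,U]$, where $0<L\le U$. In a faithful system only $c$ needs to be binary. This frees the root variables to carry the population constraints:

$$p_i/U\le s_i\le p_i/L\qquad\forall i\in V.\tag{9}$$

**Corollary 1** *Add (9) to a faithful system. A binary vector $c$ extends to a solution if and only if it indicates the cut edges of a partition into $k$ connected districts with populations in $[L,U]$.*

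*Proof* In a solution with binary $c$, property 3 gives $k$ connected districts $P$, each with $s(P)=1$. Summing (9) over $P$ gives $L\le p(P)\le U$.

Conversely, fix a spanning tree of each district $P$, and root it at $i$ with probability $p_i/p(P)$. The expected vector of this random plan is feasible and satisfies (9). □

With Theorem 1, this gives a model with $O(n)$ nonzeros for minimizing the number of cut edges subject to contiguity and population balance. With Theorem 2, inequalities (2d) and (9) also give

$$p(V(T))\le U\,\big(1+c(E(T))\big)\qquad\forall\text{ trees }T\subseteq G,$$

so the populations bound the cut edges directly in the relaxation.

Theorem 3 applies to the model of Hess et al. [8], in which $z_{ij}$ indicates that vertex $i$ is assigned to the center $j$.

**Corollary 2** *For planar $G$, contiguity can be imposed in the Hess model with $O(n^2\log^3n)$ variables and constraints, so that the relaxation satisfies $z_{ij}\le\sum_{v\in C}z_{vj}$ whenever $C\subseteq V\setminus\{i,j\}$ separates $i$ from $j$.*

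*Proof* For each $j$, use a copy of the system from Theorem 3 with $z=(z_{ij})_{i\in V}$ and with $s_i=0$ for $i\ne j$. The empty district and all connected districts containing $j$ remain feasible.

Given a separator $C$, let $S$ be the complement of the component of $G-C$ containing $j$. Every arc entering $S$ ends in $C$. So (8) gives $z_{ij}\le x(\delta^-(S))\le\sum_{v\in C}z_{vj}$. For binary $z$, (8b) also forces every component of the district to contain $j$. □

The multicommodity flow model that implies these separator inequalities has size $\Theta(n^3)$ on planar graphs. Shirabe's model [15] has quadratic size but is weaker; see [18].

## 5 A Lower Bound

We now show that Theorems 2 and 3 are within a factor $O(\log^2n)$ of optimal. The next lemma weights entries over many scales. Pelleriti and Pokutta [13] use a multiscale weighting of a different matrix for spanning trees of complete graphs.

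**Lemma 5** *We have $\operatorname{rk}_+M_w\ge w^2(\ln w-1)$.*

*Proof* For each integer $d\ge1$, give weight $1/d$ to the entries $(a,b)$ with $b=a+(\frac12,\frac12,d-\frac12)$. These entries equal 1, and their total weight is

$$w^2\sum_{d=1}^w\frac{w-d+1}{d}\ge w^3(\ln w-1).$$

The support of each term of a nonnegative factorization is a rectangle of ones. It suffices to show that such a rectangle has weight at most $w$.

Group its weighted entries by $(a_1,a_2)$, and give each entry the interval $[a_3,b_3]$. Let $(a,b)$ and $(a',b')$ be two of them. Then $a$ is comparable with $b'$, and $a'$ with $b$. The two intervals intersect exactly when $a<b'$ and $a'<b$, which happens exactly when the entries are in the same group.

So the intervals of one group share an integer point, and the unions for different groups are disjoint. Suppose that the union for a group contains $t$ integers. The group has at most $d$ entries of weight $1/d$ for each $d\le t$, and none for $d>t$. Its weight is at most $t$. Summing over the groups gives at most $w$. □

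**Theorem 4** *For infinitely many $n$, there is an $n$-vertex planar graph for which every system that admits all single out-trees and implies (8b) has $\Omega(n\log n)$ inequalities. The same bound holds, for a suitable $k$, for systems that admit all plans and imply (2d).*

*Proof* Let $W=w+1$, and take the grid on the integer points of $[-W,W]^2$. Choose parameters $\alpha_0,\dots,\alpha_3$ and $\beta_0,\dots,\beta_3$ in $\{1,\dots,W\}$ with

$$\alpha_0+\alpha_3=W,\qquad \beta_0+\beta_3=W+1.$$

Let $S$ be the set of grid points in $[-\alpha_1,\alpha_3]\times[-\alpha_0,\alpha_2]$, and let $i=(\alpha_3,-\alpha_0)$ be its lower right corner.

Build a tree $T$ from the boundary of $[-\beta_1,\beta_3]\times[-\beta_0,\beta_2]$ by deleting its lower right corner and attaching two sets of paths:

- for $0\le t<\beta_3$, the vertical path from $(t,-\beta_0)$ to $(t,t-W)$;
- for $0\le t<\beta_0$, the horizontal path from $(\beta_3,-t)$ to $(W-t,-t)$.

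Put $g_j=[\beta_j\le\alpha_j]$. Exactly one of $g_0,g_3$ equals 1. If $g_0=1$, then $i$ is the end of a vertical path. Otherwise, it is the end of a horizontal path. Hence $i\in T$.

The bottom, left, top, and right sides of $T$ meet $S$ according to $g_0,g_1,g_2,g_3$. Two consecutive sides that meet $S$ are joined within $S$. An attached path that meets $S$ is joined to its side within $S$. So $\kappa(G[S]\cap T)$ is the number of runs of ones in $(g_0,g_1,g_2,1-g_0)$. The slack $\kappa(G[S]\cap T)-1$ of (8b) is therefore 1 if $(g_0,g_1,g_2)$ is $(1,0,1)$ or $(0,1,0)$, and it is 0 otherwise.

For a row $a$ and a column $b$ of $M_w$, set

$$(\alpha_0,\alpha_1,\alpha_2)=(a_1+1,\ w-a_2,\ a_3+1),\qquad(\beta_0,\beta_1,\beta_2)=(b_1+\tfrac32,\ w+\tfrac12-b_2,\ b_3+\tfrac32).$$

The slack is then $M_w(a,b)$.

For (2d), let the grid have $n_0$ vertices. Attach a path with $n_0$ new vertices, and put $k=n_0+1$. Form a plan from the district $S$ rooted at $i$, the other grid vertices as singletons, and $|S|$ districts on the path. The slack of (2d) for $T$ is again $\kappa(G[S]\cap T)-1$.

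In both cases $n=\Theta(w^2)$. Lemma 5 and the factorization theorem complete the proof. □

## 6 Conclusion and Future Work

The perfect formulation of [22] extends to the variables that describe districts. In planar graphs, cut edges and population balance can be included at linear size. The exponential families (2) and (8) cost a further factor of at most $O(\log^3n)$ in variables and constraints, and in the worst case a factor $\Omega(\log n)$ is necessary.

The exact power of the logarithm remains open. So does a near-linear bound on the number of nonzeros, since the equations supplied by the factorization theorem may be dense. We have not run computational experiments. The explicit model given by (3) and (9) would be the natural one to test first.
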